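# A Short Proof of Separation in the Multiple Manifold Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple manifold problem, a deep fully-connected ReLU network is trained by gradient descent to classify points drawn from two submanifolds of the sphere. For two curves, Buchanan, Gilboa and Wright proved that the trained network labels every point correctly, provided that an integral equation has a small approximate solution, the depth is large, and the width and sample size are polynomial in the depth. We give a short, self-contained proof of their theorem with the same depth, width, sample size and stopping time. Gradient descent is compared with a linear iteration in parameter space, and the required smoothness of the neural tangent kernel is read off from its power series. The random network is controlled by a one-layer Bernstein estimate and a bound on one matrix of Jacobians.

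## 1 Introduction

High-dimensional data often vary along only a few directions, and one would like guarantees for deep networks that are stated in terms of this geometry. Buchanan, Gilboa and Wright (2021), cited below as BGW, proposed the *multiple manifold problem* as a test case. The two classes are disjoint submanifolds of $\mathbb S^{n_0-1}$. A ReLU network of depth $L$ and width $n$ is trained on $N$ samples, and it succeeds if it has the correct sign at every point of both manifolds.

The main theorem of BGW treats curves. It reduces the problem to finding a *certificate*, which is a small approximate solution of a linear integral equation.

**Theorem 1 (informal; BGW).** *Let $L$ be large in terms of the curves' regularity, the data density and $\log n_0$. Let $n$ be $L^{99}$ up to logarithmic factors, and let $N\ge L^{10}$. With high probability, gradient descent from a random initialization separates the two curves if a certificate exists. For two coaxial circles at distance $\Delta$, a certificate exists once $L\gtrsim1/\Delta$.*

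The original proof occupies five long appendices. The proof given here uses none of their lemmas and imports only standard facts about Gaussian variables and concentration. It differs from the original in three ways.

- *Dynamics in parameter space.* BGW follow the error of the finite-sample network. This requires Wasserstein estimates and a coupled induction on the error and its Lipschitz constant. We show that the weights follow a population linear iteration, by a one-line induction. Only that iteration has to be smooth.
- *Kernel smoothness from a power series.* BGW estimate the first two derivatives of an iterated angle map. We need one derivative bound, and it follows from the nonnegativity of the kernel's Taylor coefficients.
- *One perturbation lemma.* BGW use separate arguments to obtain uniformity in the input and stability during training. Here one lemma gives both. The martingale estimates and the sharp analysis of the one-step angle process are not needed.

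### 1.1 Related Work

**Deep networks and low-dimensional structure.** The theorem is due to BGW, and several of their ideas remain in this proof:

- the certificate and the nominal dynamics;
- the passage from mean-square to uniform error through a modulus of continuity of order $L^{3/2}$;
- the trace recursion for backward features;
- the form of the certificate for circles.

Wang et al. (2021) construct certificates for general curves and build on the same reduction.

**Analyses of neural network training.** The neural tangent kernel (NTK) was introduced by Jacot et al. (2018), and Arora et al. (2019) proved finite-width concentration at fixed inputs. Our perturbation argument is a compact form of one by Allen-Zhu et al. (2019), who showed that few neurons change sign and that Jacobians are small between sparse vectors. Zhou et al. (2026) use such estimates uniformly on the sphere to bound the mean-square risk, at widths that grow with the sample size and the input dimension. Comparing sample and population iterates through concentration in Hilbert space is standard for kernel methods (Yao et al., 2007). For the nonnegative power series of neural kernels, see Daniely et al. (2016) and Murray et al. (2023). The sign symmetry used in Lemma C.1 also appears in Hanin and Nica (2020).

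## 2 Problem Formulation and Main Results

### 2.1 Data Model and Network Definitions

Let $\mathcal M=\mathcal M_+\cup\mathcal M_-$ consist of two disjoint compact, smooth, regular, simple curves in $\mathbb S^{n_0-1}$, where $n_0\ge3$. Their unit-speed parametrizations satisfy $\|\gamma''\|\le\kappa$, and $\Delta$ is the smallest angle between the two curves. Write $\operatorname{dist}$ for distance along a curve. As in BGW, we assume there are constants $0<c_\lambda\le1\le K_\lambda$ such that, for $x,x'$ on the same curve,
$$\angle(x,x')\le s\le c_\lambda/\kappa\quad\Longrightarrow\quad \operatorname{dist}(x,x')\le K_\lambda s.\tag{2.1}$$

The data distribution $\mu$ has a density $\rho$ with respect to arc length, with infimum $\rho_{\min}>0$ and supremum $\rho_{\max}<\infty$. The empirical measure of $N$ independent samples is $\mu^N$. The target is $f_\star=\pm1$ on $\mathcal M_\pm$.

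For functions on $\mathcal M$, $\|\cdot\|_2$ is the $L^2(\mu)$ norm and $\|\cdot\|_\infty$ is the supremum over all points. An unmarked $\|\cdot\|$ is the Euclidean norm of a vector or parameter tuple, or the operator norm of a matrix.

The network has weights $\theta=(W^1,\dots,W^{L+1})$ and $L$ hidden layers of width $n$. Starting from $\alpha^0=x$, it computes
$$z^\ell=W^\ell\alpha^{\ell-1},\qquad D^\ell=\operatorname{diag}(\mathbf 1_{z^\ell>0}),\qquad \alpha^\ell=D^\ell z^\ell,\qquad f_\theta(x)=W^{L+1}\alpha^L .$$
The initial weights $\theta_0$ are independent of each other and of the sample. They are $\mathcal N(0,2/n)$ in the hidden layers and $\mathcal N(0,1)$ in $W^{L+1}$.

We use the coordinates $\theta=\theta_0+w/\sqrt n$ and write $\zeta_w=f_\theta-f_\star$ for the error. Define the backward features by
$$p^L=(W^{L+1})^\top/\sqrt n,\qquad p^\ell=(W^{\ell+1})^\top D^{\ell+1}p^{\ell+1}.$$
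The formal gradient of $f_\theta(x)$ with respect to $w$ is
$$\Phi_w(x)=\Big(D^1p^1(\alpha^0)^\top,\ \dots,\ D^Lp^L(\alpha^{L-1})^\top,\ (\alpha^L)^\top/\sqrt n\Big).\tag{2.2}$$
Gradient descent in $\theta$ on the loss $\frac12\int\zeta^2\,d\mu^N$, with step size $\tau$, then reads
$$w_0=0,\qquad w_{k+1}=w_k-\eta\int\Phi_{w_k}\zeta_{w_k}\,d\mu^N,\qquad \eta=n\tau .\tag{2.3}$$

### 2.2 Error Dynamics and Certificates

Write $\Phi=\Phi_0$ and $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$, and let $\mathbf K$ be the integral operator with kernel $K$ on $L^2(\mu)$. The NTK of BGW is $nK$. Linearizing the network and replacing $\mu^N$ by $\mu$ gives the *nominal* iteration
$$w^\infty_0=0,\qquad w^\infty_{k+1}=w_k^\infty-\eta\int\Phi\,\zeta_k^\infty\,d\mu,\qquad \zeta_k^\infty=\zeta_0+\langle\Phi,w_k^\infty\rangle .\tag{2.4}$$
Thus $\zeta^\infty_{k+1}=(I-\eta\mathbf K)\zeta^\infty_k$. A *$(\delta_1,\delta_2)$-certificate* is a function $g$ with
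$$\|n\mathbf Kg-\zeta_0\|_2\le\delta_1,\qquad \|g\|_2\le\delta_2 .$$

### 2.3 Main Results and Proof Outline

Put
$$C_\rho=\max\{\rho_{\min},\rho_{\min}^{-1}\},\qquad C_\mu=C_\rho^{15}(1+\rho_{\max})^6\min\{\mu(\mathcal M_+),\mu(\mathcal M_-)\}^{-11/2}.$$

**Theorem 1 (BGW).** *For any $C_2\ge1$ and $C_5,C_6>0$ there is a constant $C_1$, depending only on these, with the following property. Let $0<\delta\le1/e$, and suppose that*
$$\begin{aligned}
L&\ge C_1\max\Big\{C_\mu\log^9(1/\delta)\log^{24}\big(C_\mu n_0\log(1/\delta)\big),\ \kappa^2K_\lambda^2/c_\lambda^2\Big\},\\
n&=\big\lceil C_2L^{99}\log^9(1/\delta)\log^{18}(Ln_0)\big\rceil,\qquad N\ge L^{10},\qquad 0<\tau\le \frac1{nL}.
\end{aligned}$$
*Set $d=\log(1/\delta)\log(nn_0)$ and*
$$\delta_1=\frac{C_5\sqrt{C_\rho d}}{L},\qquad \delta_2=\frac{C_6\sqrt d}{n\sqrt{\rho_{\min}}}.$$
*Then the following holds with probability at least $1-\delta$. If a $(\delta_1,\delta_2)$-certificate exists, then $\|\zeta_{w_{k_*}}\|_\infty\le1/2$ at iteration $k_*=\lfloor L^{39/44}/(n\tau)\rfloor$. In particular, this iterate separates $\mathcal M_+$ from $\mathcal M_-$.*

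The existence of a certificate depends on $\theta_0$, so it is placed inside the probability. BGW assume $C_3/(nL^2)\le\tau\le C_4/(nL)$. Here $C_4=1$, and the lower bound is unnecessary. We also recover their unconditional example.

**Proposition 1 (BGW).** *Let $\mathcal M_\pm$ be the circles $t\mapsto(R\cos t,R\sin t,\pm\sqrt{1-R^2})$, with $1/2\le R<1$. There are absolute constants $C_5,C_6$ for which the following holds. If the hypotheses of Theorem 1 are satisfied and $L\ge1/\Delta$, then a $(\delta_1,\delta_2)$-certificate exists with probability at least $1-\delta$.*

Both results rest on one statement about the random network. For $u\in[-1,1]$, let
$$F(u)=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}{\pi},\qquad\text{so that}\qquad F'(u)=1-\frac{\arccos u}{\pi}.$$
We have $0\le F'\le1$, $F(-1)=0$ and $F(1)=1$. Hence $F$ is nondecreasing and $1$-Lipschitz, and $F(u)\ge\max\{u,0\}$. Write $u_0=u$ and $u_{\ell+1}=F(u_\ell)$, and define
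$$\psi_\ell(u)=u_\ell\prod_{j=\ell}^{L-1}F'(u_j),\qquad \psi=\frac12\sum_{\ell=0}^{L-1}\psi_\ell .$$
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 2.** *Let $L$ exceed a suitable absolute constant, and suppose that $n\ge L^{99}$, $nn_0\le e^L$ and $\rho_{\min}\ge1/L$. With probability at least $1-e^{-cL^2}$ over $\theta_0$, the following hold for all $x,y\in\mathcal M$, where $u=\langle x,y\rangle$.*

*(a) $\|\Phi_w(x)-\Phi(x)\|\le CL^{-4}$ for every $w$ with $\|w\|\le L$.*

*(b) $|K(x,y)-\psi(u)|\le L^{-3}$ and $|\langle\alpha^L(x),\alpha^L(y)\rangle-u_L|\le L^{-3}$.*

*(c) $|\zeta_0(x)|\le L$ and $|f_{\theta_0}(x)-f_{\theta_0}(y)|\le L\|x-y\|+L^{-3}$.*

## 3 Key Proof Elements

### 3.1 Following the Weights

On the ball $\|w\|\le L$, the vector fields that drive (2.3) and (2.4) differ by $O(L^{-5/2})$. Theorem 2(a) bounds the contribution of the nonlinearity. Sampling enters only through two empirical means, those of $\Phi\zeta_0$ and $\Phi\Phi^\top$. The nominal step is nonexpansive, so these errors merely add up. At the stopping time, the true and nominal errors differ by $O(1/L)$ at every point of $\mathcal M$.

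### 3.2 From Mean-Square Error to Separation

Up to logarithmic and density factors, a certificate gives two facts at time $T=k\eta$. The nominal error has $L^2$ norm at most $1/T$, and it equals $\zeta_0-\mathbf Kh$ with $\|h\|_2\le1$. The second fact limits its oscillation on an arc of length $r$ to $L^{3/2}r$. Averaging over such an arc bounds its supremum by
$$\frac1{T\sqrt r}+L^{3/2}r.$$
For $T=L^{39/44}$ and $r=L^{-35/22}$, both terms equal $L^{-1/11}$.

### 3.3 One Matrix of Jacobians

Collect the Jacobians between all pairs of layers into one $nL\times nL$ matrix $A$. A net argument shows that its square submatrices of size about $n/L^3$ have norm at most $1/2$. Partitioning $A$ into such submatrices gives $\|A\|\le L^4/2$. At width $L^{99}$, this crude bound is enough to compute the kernel one layer at a time.

A small perturbation of the weights or the input flips few neurons. The flips act on one another through a small submatrix of $A$ in the forward pass, and through its transpose in the backward pass. Since that submatrix has norm at most $1/2$, their effect can be absorbed.

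## 4 Discussion

**What is not recovered.** BGW also prove that the NTK concentrates at width linear in the depth, and they obtain depth-logarithmic Lipschitz bounds for random networks. Their version of Proposition 1 needs only a width of about $L^5$. We do not reprove these sharper statements. Theorem 1 and its application to circles both assume a width of about $L^{99}$, and at that width they are not needed.

**Where the geometry enters.** Theorem 2 uses the data only through a net of $e^{O(L)}$ points, and the comparison of Section 3.1 uses no further geometry. Apart from the size of this net, the geometry enters Theorem 1 through two estimates: a lower bound on the mass of a short arc and an upper bound on the mass of a small spherical cap.

## References

- Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.
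- S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021. arXiv:2008.11245.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics* 376, 2020.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- M. Murray, H. Jin, B. Bowman and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
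- T. Wang, S. Buchanan, D. Gilboa and J. Wright. Deep networks provably classify data on curves. *NeurIPS*, 2021. arXiv:2107.14324.
- Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation* 26, 2007.
- J. Zhou, P. Wang, Y. Lei, Y. Ying and D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.

## Appendices: Summary of Contents

- **A.** Theorems 1 and 2 are deduced from the lemmas of Appendices B–D.
- **B.** The slope of $\psi$ is bounded, and the certificate for circles is constructed.
- **C.** The initial network is analyzed at fixed inputs.
- **D.** The perturbation lemma is proved.
- **E.** The standard facts (E1)–(E5) are stated.

Throughout, $L$ exceeds a large absolute constant, $n\ge L^{99}$ and $nn_0\le e^L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^2}$. An intersection of $e^{CL}$ such events again holds w.o.p. Weights and features are those at initialization unless stated otherwise.

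## A Proofs of the Main Results

### A.1 Proof of Theorem 1

**Step 0: the parameters.** Put
$$H=1+n\delta_2+L\delta_1,\qquad \Lambda=(1+\rho_{\max}+\rho_{\min}^{-1})^{1/2}.$$
Let $Y=\log(C_\mu n_0\log(1/\delta))\ge1$ and $L_*=C_1C_\mu\log^9(1/\delta)Y^{24}$. Then $L\ge L_*$ and $\log(L_*n_0)\le(33+\log C_1)Y$. The function $t/\log^6(tn_0)$ increases for $t\ge e^6$, so
$$\frac{L}{\log^6(Ln_0)}\ge\frac{C_1}{(33+\log C_1)^6}\,C_\mu\log^9(1/\delta).$$
Up to factors that depend only on $C_2,C_5,C_6$, we also have
$$\log(nn_0)\lesssim\log(Ln_0),\qquad (H\Lambda)^{11}\lesssim\big(C_\rho^2(1+\rho_{\max})d\big)^{11/2}\le C_\mu d^6 .$$
Taking $C_1$ large therefore makes $L/(C_\mu d^6)$ as large as we wish. Each curve has length at least $\mu(\mathcal M_\pm)/\rho_{\max}\ge1/C_\mu$. So, for any prescribed absolute constant $\varepsilon_0\le1/2$, we may assume
$$H\Lambda\le\varepsilon_0L^{1/11},\qquad nn_0\le e^L,\qquad e^{-L}\le\delta,\qquad \rho_{\min}\ge1/L,\qquad \operatorname{len}(\mathcal M_\pm)\ge1/L.\tag{A.1}$$

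Fix an initialization at which the conclusions of Theorem 2 hold and a certificate $g$ exists. Since $\psi(1)=L/2$, we have $\|\Phi(x)\|^2\le L$ on $\mathcal M$. Hence $\mathbf K$ and $\Sigma=\int\Phi\Phi^\top d\mu$ are positive semidefinite, with norm at most $L\le1/\eta$. The time $T=k_*\eta$ satisfies $\frac12L^{39/44}\le T\le L$.

**Step 1: the nominal error in mean square.** Write $\zeta_0=\mathbf Kg_0+e$ with $g_0=ng$, so that $\|g_0\|_2+L\|e\|_2\le H$. Let $U=I-\eta\mathbf K$, which satisfies $0\preceq U\preceq I$. By (2.4),
$$\zeta_k^\infty=U^k\zeta_0=\zeta_0-\mathbf Kh_k,\qquad w_k^\infty=-\int\Phi h_k\,d\mu,$$
where
$$h_k=\eta\sum_{j<k}U^j\zeta_0=(I-U^k)g_0+\eta\sum_{j<k}U^je .$$
Moreover, $\|U^{k_*}\mathbf K\|\le\sup_{\lambda\ge0}\lambda\exp(-T\lambda)\le1/T$. Thus, for $k\le k_*$,
$$\|h_k\|_2\le H,\qquad \|w_k^\infty\|\le\sqrt L\,H\le L/2,\qquad \|\zeta^\infty_{k_*}\|_2\le H/T.\tag{A.2}$$

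**Step 2: the nominal error everywhere.** Let $L^{-2}\le r\le1/L$. For a function $v$, let $\operatorname{osc}_r v$ be the supremum of $|v(x)-v(x')|$ over points of the same curve with $\operatorname{dist}(x,x')\le r$.

The points within distance $r$ of a given $x$ have mass at least $\rho_{\min}r$. At one of them, $|v|\le\|v\|_2/\sqrt{\rho_{\min}r}$. Hence
$$\|v\|_\infty\le\Lambda\|v\|_2/\sqrt r+\operatorname{osc}_rv.\tag{A.3}$$
Recall that $f_\star$ is constant on each curve. If $\|h\|_2\le H$, then Theorem 2(b,c), Lemma B.2 and the Cauchy–Schwarz inequality give
$$\operatorname{osc}_r(\zeta_0-\mathbf Kh)\le Lr+L^{-3}+H\big(C\Lambda L^{3/2}r+2L^{-3}\big)\le CH\Lambda L^{3/2}r.\tag{A.4}$$
Combining (A.2)–(A.4) with $r=L^{-35/22}$, we obtain
$$\|\zeta_{k_*}^\infty\|_\infty\le CH\Lambda L^{-1/11}\le C\varepsilon_0\le1/4.\tag{A.5}$$

**Step 3: gradient descent follows the nominal iteration.** Let $\|w\|\le L$, and put $\bar\zeta_w=\zeta_0+\langle\Phi,w\rangle$. Then $|\bar\zeta_w|\le2L^{3/2}$.

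Fix $x$ and move the parameters along $tw$, for $0\le t\le1$. By induction on the layer, each preactivation is a continuous function of $t$ made of finitely many polynomial pieces. So the matrices $D^\ell$ are locally constant outside a finite set of times. Outside this set, $\frac d{dt}\zeta_{tw}(x)=\langle\Phi_{tw}(x),w\rangle$. Integrating and using Theorem 2(a) gives
$$\|\zeta_w-\bar\zeta_w\|_\infty\le CL^{-3}.\tag{A.6}$$
Consequently, at every point of $\mathcal M$,
$$\|\Phi_w\zeta_w-\Phi\bar\zeta_w\|\le\|\Phi_w\|\,|\zeta_w-\bar\zeta_w|+\|\Phi_w-\Phi\|\,|\bar\zeta_w|\le CL^{-5/2}.$$

Next, $\Phi\bar\zeta_w=\Phi\zeta_0+\Phi\Phi^\top w$, where $\|\Phi\zeta_0\|\le L^{3/2}$ and $\|\Phi\Phi^\top\|_F\le L$. Apply (E5) with $t=2L$ to these two random elements. With probability at least $1-2e^{-2L}$ over the sample, their empirical means are within $CL^{-3}$ and $CL^{-7/2}$ of their expectations, respectively. On that event,
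$$\Big\|\int\Phi_w\zeta_w\,d\mu^N-\int\Phi\bar\zeta_w\,d\mu\Big\|\le CL^{-5/2}\qquad\text{for all }\|w\|\le L .$$
Subtracting (2.4) from (2.3) now shows that, whenever $\|w_k\|\le L$,
$$\|w_{k+1}-w_{k+1}^\infty\|\le\|(I-\eta\Sigma)(w_k-w_k^\infty)\|+C\eta L^{-5/2}\le\|w_k-w_k^\infty\|+C\eta L^{-5/2}.$$
By induction and (A.2), for every $k\le k_*$ we have $\|w_k-w_k^\infty\|\le Ck\eta L^{-5/2}\le CL^{-3/2}$ and $\|w_k\|\le L$. Finally, (A.5) and (A.6) give
$$\|\zeta_{w_{k_*}}\|_\infty\le\tfrac14+\sqrt L\cdot CL^{-3/2}+CL^{-3}\le\tfrac12 .$$
The total failure probability is at most $e^{-cL^2}+2e^{-2L}\le e^{-L}\le\delta$. ∎

**Remark (other density exponents).** Theorem B.1 of BGW is a variant of Theorem 1. It replaces the exponent $1/2$ on $C_\rho$ and $\rho_{\min}$ in $\delta_1,\delta_2$ by a fixed $q>0$, and the exponent $15$ in $C_\mu$ by $11+8q$. Step 0 then gives $H\Lambda\le\varepsilon_0L^{1/7}$, so only Step 2 needs a change.

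Split $\zeta^\infty_{k_*}=e+\mathbf Kh$, where $h=U^{k_*}g_0-\eta\sum_{j<k_*}U^je$. Taking $r=L^{-5/3}$ in (A.3) and (A.4) gives $\|e\|_\infty\le CH\Lambda L^{-1/6}$. The spectral theorem gives
$$\|\mathbf Kh\|_2\le H/T,\qquad \Big\|\int\Phi h\,d\mu\Big\|=\|\mathbf K^{1/2}h\|_2\le H/\sqrt T .$$
By Theorem 2(b) and Lemma B.1, $\|\Phi(x)-\Phi(x')\|^2\le2L^2r+4L^{-3}$ when $\operatorname{dist}(x,x')\le r$. Hence $\operatorname{osc}_r\mathbf Kh\le CHL\sqrt{r/T}$. With $r=1/(L\sqrt T)$, (A.3) yields
$$\|\mathbf Kh\|_\infty\le CH\Lambda L^{1/2}T^{-3/4}\le CH\Lambda L^{-1/7}.$$
So $\|\zeta^\infty_{k_*}\|_\infty\le1/4$ in this variant as well.

### A.2 Proof of Theorem 2

The total length of $\mathcal M$ is at most $1/\rho_{\min}\le L$. So there is a net of at most $e^{4L}$ points such that each $x\in\mathcal M$ is within distance $e^{-3L}$ of a net point $\bar x$. W.o.p., the conclusions of Lemmas C.3 and D.1 hold at all net points and pairs of net points.

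By (E4), w.o.p. $\|W^1\|\le3\sqrt{n_0}$, $\|W^{L+1}\|\le3\sqrt n$, and $\|W^\ell\|\le3$ for the remaining layers. Then $W^1$, $\alpha^L$ and $f_{\theta_0}$ are Lipschitz with constant $3^{L+1}\sqrt{nn_0}\le e^{2L}$. Replacing $x$ by $\bar x$ therefore changes $W^1x$, $\alpha^L(x)$ and $f_{\theta_0}(x)$ by at most $e^{-L}$.

*(a)* By Lemma D.1, both $\Phi_w(x)$ and $\Phi(x)$ lie within $CL^{-4}$ of $\Phi(\bar x)$.

*(b)* Lemma C.3 gives both estimates on the net with error at most $L^{-20}$. In particular, $\|\Phi(\bar x)\|\le\sqrt L$. It follows that $|K(x,y)-K(\bar x,\bar y)|\le CL^{-7/2}$. The other quantities in (b) change by exponentially small amounts when we pass to the net. This is because $u_L$ is $1$-Lipschitz in $u$, and $\psi(\cos\nu)$ is $L^2$-Lipschitz in $\nu$ by Lemma B.1.

*(c)* Lemma C.3 and the inequality $u_L\ge u$ give
$$\|\alpha^L(\bar x)\|\le2,\qquad \|\alpha^L(\bar x)-\alpha^L(\bar y)\|^2\le\|\bar x-\bar y\|^2+4L^{-46}.$$
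Given the hidden layers, $f_{\theta_0}(\bar x)$ and $f_{\theta_0}(\bar x)-f_{\theta_0}(\bar y)$ are centered Gaussians whose standard deviations are these two norms. So w.o.p., throughout the net,
$$|f_{\theta_0}(\bar x)|\le L/2,\qquad |f_{\theta_0}(\bar x)-f_{\theta_0}(\bar y)|\le L\|\bar x-\bar y\|+2L^{-22}.$$
Passing from $\bar x,\bar y$ to $x,y$ proves (c). ∎

## B Kernel Analysis and Certificate Construction

### B.1 The Slope of the Kernel

**Lemma B.1.** *Each $\psi_\ell$ is a power series on $[-1,1]$ whose coefficients are nonnegative and sum to $1$. If $|u|<1$ and $\sigma=\sqrt{1-u^2}$, then*
$$\sigma\,|\psi'(u)|\le L\min\{L,1/\sigma\}.$$

*Proof.* The function $F'(u)=\frac12+\frac1\pi\arcsin u$ has a series of this kind. So does $F$, since $F(0)=1/\pi$ and $F(1)=1$. The class of such series is closed under products and composition, which proves the first claim.

For $0\le u\le1$, every $u_j$ is at least $u$. Therefore
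$$\psi_\ell(u)\ge uF'(u)^L\ge u-\frac L\pi\arccos u.\tag{B.1}$$
Since $1-|u|\le\sigma$ and $\arccos|u|\le\pi\sigma/2$, it follows that $1-\psi_\ell(|u|)\le\min\{1,L\sigma\}$.

Now apply the inequality $j|u|^{j-1}\le(1-|u|^j)/(1-|u|)$ to each term of the series. As $1-|u|\ge\sigma^2/2$, this gives
$$|\psi_\ell'(u)|\le\frac{1-\psi_\ell(|u|)}{1-|u|}\le\frac{2\min\{1,L\sigma\}}{\sigma^2}.$$
Summing over $\ell$ completes the proof. ∎

**Lemma B.2.** *Suppose $L\ge\pi^2\kappa^2K_\lambda^2/c_\lambda^2$. For $x,x'$ on the same curve,*
$$\big\|\psi(\langle x,\cdot\rangle)-\psi(\langle x',\cdot\rangle)\big\|_2\le C(1+\rho_{\max})^{1/2}L^{3/2}\operatorname{dist}(x,x').$$

*Proof.* Write $\sigma_x(y)=\sqrt{1-\langle x,y\rangle^2}$, and let $t\le L^{-1/2}$. The set $\{\sigma_x\le t\}$ lies in the two caps of angular radius $\pi t/2$ centered at $\pm x$.

Take two points in the same cap and on the same curve, at distance $a$ along the curve. By (2.1), $a\le\pi K_\lambda t\le1/\kappa$. By Taylor's theorem, their chord has length at least $a-\kappa a^2/2\ge a/2$. Hence $a\le2\pi t$, and each cap meets each curve in a set of length at most $4\pi t$. Thus $\mu\{\sigma_x\le t\}\le16\pi\rho_{\max}t$, and
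$$\int\min\{L,1/\sigma_x\}^2\,d\mu\le L+\int_{\sqrt L}^L2v\,\mu\{\sigma_x\le1/v\}\,dv\le(1+32\pi\rho_{\max})L.\tag{B.2}$$

Let $\gamma$ be a shortest unit-speed arc of the curve from $x$ to $x'$. Since $\gamma'\perp\gamma$, we have $|\langle\gamma'(s),y\rangle|\le\sigma_{\gamma(s)}(y)$. By Lemma B.1,
$$\big|\partial_s\psi(\langle\gamma(s),y\rangle)\big|\le L\min\{L,1/\sigma_{\gamma(s)}(y)\},$$
except at the finitely many $s$ where $\gamma(s)=\pm y$. Integrate in $s$, then apply Minkowski's inequality and (B.2) at each point $\gamma(s)$. ∎

### B.2 Two Circles

This subsection is not used in the proof of Theorem 1.

*Proof of Proposition 1.* **Angles.** Let $\varphi(\nu)=\arccos F(\cos\nu)$. The difference
$$\cos\varphi(\nu)-\cos\nu=(\sin\nu-\nu\cos\nu)/\pi$$
is positive on $(0,\pi]$ and equals $\nu^3/(3\pi)+O(\nu^5)$ near $0$. So $1/\varphi(\nu)-1/\nu$ is continuous and positive on $(0,\pi]$, and it tends to $1/(3\pi)$ at $0$. It therefore lies between two positive constants. For $u<1$, the angles $\nu_j=\arccos u_j$ consequently satisfy
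$$cj\le1/\nu_j-1/\nu_0\le Cj.\tag{B.3}$$

**Two eigenvalues.** Consider the operator with kernel $\psi(\langle x,y\rangle)$ with respect to arc length. By symmetry, $1$ and $f_\star$ are eigenfunctions. Their eigenvalues are, respectively,
$$\lambda_\pm=\frac R2\sum_{\ell=0}^{L-1}\int_{-\pi}^{\pi}\big[\psi_\ell(v_+(t))\pm\psi_\ell(v_-(t))\big]\,dt,\qquad v_\pm(t)=R^2\cos t\pm(1-R^2).$$
Each summand is nonnegative, because the kernel $\psi_\ell(\langle x,y\rangle)$ is positive semidefinite by Lemma B.1.

Let $1\le\ell\le L/2$. Then $\psi_\ell$ is nonnegative and nondecreasing, so the integrand is nonnegative. Since $v_-\le\cos\Delta\le\cos(1/L)$, (B.3) gives
$$\psi_\ell(v_-)\le(1-c/L)^{L/2}\le1-2c_0$$
for an absolute constant $c_0>0$. Since $v_+(t)\ge\cos t$, (B.1) gives $\psi_\ell(v_+(t))\ge1-c_0$ for $|t|\le c_0/L$. Each of these integrals is therefore at least $2c_0^2/L$, and so $\lambda_\pm\ge c$.

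**The certificate.** Fix $x_0\in\mathcal M$ and put $m=f_{\theta_0}(x_0)$. Given the hidden layers, $m^2$ and $\|f_{\theta_0}-m\|_2^2$ are positive semidefinite quadratic forms in $W^{L+1}$. Their traces are $\|\alpha^L(x_0)\|^2$ and $\int\|\alpha^L(x)-\alpha^L(x_0)\|^2d\mu(x)$. By Theorem 2(b) and (B.3), these are w.o.p. at most $2$ and $C/L^2$. By (E2), with probability at least $1-\delta$, Theorem 2(b) holds together with
$$|m|\le C\sqrt{\log(1/\delta)},\qquad \|f_{\theta_0}-m\|_2\le C\sqrt{\log(1/\delta)}/L .$$

Set
$$g=\frac1{n\rho}\Big(\frac m{\lambda_+}-\frac{f_\star}{\lambda_-}\Big),\qquad\text{so that}\qquad n\int\psi(\langle x,y\rangle)g(y)\,d\mu(y)=m-f_\star(x).$$
The circles have total length at most $4\pi$, so $\|ng\|_2\le C\sqrt{d/\rho_{\min}}$. Finally,
$$\|n\mathbf Kg-\zeta_0\|_2\le L^{-3}\|ng\|_2+\|f_{\theta_0}-m\|_2\le C\sqrt{C_\rho d}/L .\qquad∎$$

## C Concentration at Initialization

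### C.1 One Layer

**Lemma C.1.** *Let $W$ be an $n\times m$ matrix with independent $\mathcal N(0,2/n)$ entries. Fix $v\in\mathbb R^m$, $B\in\mathbb R^{m\times m}$, and nonzero $a,b\in\mathbb R^m$ whose angle has cosine $u$. Put $D_a=\operatorname{diag}(\mathbf 1_{Wa>0})$, and define $D_b$ likewise. For $0<t\le1$, each of the following holds with probability at least $1-2e^{-cnt^2}$:*

*(i) $\|D_aWv\|^2\le(1+t)\|v\|^2$;*

*(ii) $\big|\langle D_aWa,D_bWb\rangle-\|a\|\|b\|F(u)\big|\le t\|a\|\|b\|$;*

*(iii) $\big|\operatorname{tr}(D_aWBW^\top D_b)-F'(u)\operatorname{tr}B\big|\le(nt+2)\|B\|$;*

*(iv) $\big|\operatorname{tr}(D_aD_b)-nF'(u)/2\big|\le nt$.*

*Proof.* Write the rows of $W$ as $\sqrt{2/n}\,g_i^\top$. Let $\chi_i$ be the indicator that $\langle g_i,a\rangle$ and $\langle g_i,b\rangle$ are both positive, and let $Q=2\,\mathbb E[\chi_1g_1g_1^\top]$. Integration in polar coordinates, in a plane containing $a$ and $b$, gives the arc-cosine formulas (Cho and Saul, 2009)
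$$2\,\mathbb E\chi_1=F'(u),\qquad a^\top Qb=\|a\|\|b\|F(u).$$
Part (iv) follows from (E1). For the other parts, note that
$$\operatorname{tr}(D_aWBW^\top D_b)=\frac2n\sum_i\chi_i\,g_i^\top Bg_i .$$
By (E1) and (E2), this is within $t\|B\|_*$ of $\operatorname{tr}(QB)$ with the stated probability. Here $\|B\|_*$ is the nuclear norm.

If $a=b$, the symmetry $g\mapsto-g$ gives $Q=I$, and the choice $B=vv^\top$ proves (i). The choice $B=ab^\top$ proves (ii).

In general $0\preceq Q\preceq I$, and $Q$ acts as $F'(u)I$ on the orthogonal complement of $a$ and $b$. So $Q-F'(u)I$ has rank at most $2$ and norm at most $1$. Together with $\|B\|_*\le n\|B\|$, this proves (iii). ∎

Below, the lemma is always applied to a layer $W^\ell$ conditionally on the earlier layers.

### C.2 The Matrix of Jacobians

For an input $x$, let $A=A(x)$ be the $nL\times nL$ matrix with $n\times n$ blocks
$$A_{\ell j}=W^\ell D^{\ell-1}W^{\ell-1}\cdots D^{j+1}W^{j+1}\quad(\ell>j),\qquad A_{\ell j}=0\quad(\ell\le j).$$
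In particular, $A_{j+1,j}=W^{j+1}$. Let $P_S$ be the projection onto a set $S$ of coordinates, and put $s=\lceil n/L^3\rceil$.

**Lemma C.2.** *Fix a unit vector $x$. W.o.p., $\|P_SAP_{S'}\|\le1/2$ for all sets with $|S|,|S'|\le s$, and $\|A\|\le L^4/2$.*

*Proof.* Fix unit vectors $b,v\in\mathbb R^{nL}$ with blocks $b^\ell,v^j$, and let $\ell>j$. Apply Lemma C.1(i) with $t=1/L$ to layers $j+1,\dots,\ell-1$. (If the input to a layer vanishes, its matrix $D$ is zero and the bound is trivial.) Outside an event of probability $2Le^{-cn/L^2}$, the vector
$$v'=D^{\ell-1}W^{\ell-1}\cdots D^{j+1}W^{j+1}v^j$$
satisfies $\|v'\|^2\le(1+1/L)^L\|v^j\|^2\le3\|v^j\|^2$.

Given the earlier layers, $\langle b^\ell,W^\ell v'\rangle$ is then a centered Gaussian with variance at most $6\|b^\ell\|^2\|v^j\|^2/n$. Its absolute value exceeds $\|b^\ell\|\|v^j\|/(4L)$ with probability at most $2e^{-cn/L^2}$. We sum over $\ell$ and $j$, using $\sum_\ell\|b^\ell\|\le\sqrt L$ and $\sum_j\|v^j\|\le\sqrt L$, to get
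$$\mathbb P\big\{|b^\top Av|>1/4\big\}\le4L^3e^{-cn/L^2}.$$

Choose a $1/4$-net of the unit sphere of each $s$-dimensional coordinate subspace. By (E3), the total number of net points can be taken to be at most
$$\binom{nL}s9^s\le(9eL^4)^s\le\exp(CnL^{-3}\log L).$$
A union bound over pairs of net points, followed by (E3), proves the first claim.

For the second, partition the coordinates into at most $L^4$ sets of size at most $s$. This divides $A$ into an array of at most $L^4\times L^4$ blocks, each of norm at most $1/2$. ∎

### C.3 The Kernel at Two Points

**Lemma C.3.** *Fix unit vectors $x,y$ and put $u=\langle x,y\rangle$. W.o.p.,*
$$|\langle\alpha^\ell(x),\alpha^\ell(y)\rangle-u_\ell|\le L^{-46}\quad(0\le\ell\le L),\qquad |K(x,y)-\psi(u)|\le L^{-20}.$$

*Proof.* We use Lemma C.1 and (E1) with $t=L^{-48}$. Since $nt^2\ge L^2$, each application holds w.o.p.

*Forward pass.* Let $\hat u_\ell$ be the cosine of the angle between $\alpha^\ell(x)$ and $\alpha^\ell(y)$. By part (ii), each layer multiplies the two squared norms by $1+O(t)$, and $\hat u_{\ell+1}=F(\hat u_\ell)+O(t)$. Hence the norms are $1+O(Lt)$. Since $F$ is $1$-Lipschitz, $\hat u_\ell=u_\ell+O(Lt)$. This proves the first claim. Because $\arccos$ is Hölder continuous of order $1/2$, we also have $F'(\hat u_\ell)=F'(u_\ell)+O(L^{-23})$.

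*Backward pass.* Fix $1\le\ell\le L$, and use subscripts to indicate the input. Define
$$B^\ell=D_x^\ell D_y^\ell,\qquad B^{m+1}=D_x^{m+1}W^{m+1}B^m(W^{m+1})^\top D_y^{m+1}\quad(\ell\le m<L).$$
Then $\langle D_x^\ell p_x^\ell,D_y^\ell p_y^\ell\rangle=(p^L)^\top B^Lp^L$. For $m>\ell$,
$$B^m=D_x^mA_{m\ell}(x)\,B^\ell A_{m\ell}(y)^\top D_y^m,$$
so Lemma C.2 gives $\|B^m\|\le L^8$. By parts (iv) and (iii),
$$\frac{\operatorname{tr}B^\ell}n=\frac12F'(\hat u_{\ell-1})+O(t),\qquad \frac{\operatorname{tr}B^{m+1}}n=F'(\hat u_m)\frac{\operatorname{tr}B^m}n+O(L^8t).$$

The vector $p^L\sim\mathcal N(0,I/n)$ is independent of $B^L$. Diagonalizing the symmetric part of $B^L$ and applying (E1) gives $(p^L)^\top B^Lp^L=\operatorname{tr}B^L/n+O(L^8t)$. Since $0\le F'\le1$, all these errors accumulate additively:
$$\langle D_x^\ell p_x^\ell,D_y^\ell p_y^\ell\rangle=\frac12\prod_{j=\ell-1}^{L-1}F'(u_j)+O(L^{-22}).$$
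By (2.2),
$$K(x,y)=\sum_{\ell=1}^L\langle\alpha_x^{\ell-1},\alpha_y^{\ell-1}\rangle\langle D_x^\ell p_x^\ell,D_y^\ell p_y^\ell\rangle+\frac{\langle\alpha_x^L,\alpha_y^L\rangle}n=\psi(u)+O(L^{-21}).\qquad∎$$

## D Controlling Changes in the Weights and the Input

**Lemma D.1.** *Fix a unit vector $x$ and put $\omega=L^{-48.5}$. W.o.p.,*
$$\|\Phi_w(\tilde x)-\Phi(x)\|\le CL^{-4}$$
*for all $w$ and $\tilde x\in\mathbb R^{n_0}$ with $\|w\|\le L$, $\|\tilde x-x\|\le\omega$ and $\|W^1(\tilde x-x)\|\le\omega$.*

*Proof.* Stack the layers into vectors $z,p\in\mathbb R^{nL}$ and a diagonal matrix $D$.

**The good event.** W.o.p. the conclusions of Lemma C.2 hold, and Lemma C.3 gives $1/2\le\|\alpha^\ell\|\le3/2$ for all $\ell$. We claim that w.o.p. also
$$\#\{i:|z_i|\le L^{-27}/\sqrt n\}\le3nL^{-26},\qquad \max_i|p_i|\le L^5/\sqrt n.\tag{D.1}$$

Given the earlier layers, the coordinates of $z^\ell$ are independent centered Gaussians with variance at least $1/(2n)$. Each falls in the stated interval with probability at most $2L^{-27}$. By (E1), w.o.p. at most $3nL^{-27}$ of them do. Summing over the layers proves the first bound.

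For the second, note that $p^j=A_{Lj}^\top D^Lp^L$ for $j<L$. Given the hidden layers, each $p_i$ is therefore a centered Gaussian with variance at most $L^8/n$. A union bound over the $nL\le e^{2L}$ coordinates finishes the proof of (D.1).

The rest of the argument is deterministic.

**An absorption inequality.** Let $b$ be supported on a set $S$ with $|S|\le s$, and let $a\ge0$. Then
$$v=Ab+(I+AD)\xi\ \text{ and }\ \|b\|\le\|P_Sv\|+a\quad\Longrightarrow\quad\|v\|\le L^4a+2L^8\|\xi\|.\tag{D.2}$$
Indeed, Lemma C.2 gives $\|b\|\le\frac12\|b\|+L^4\|\xi\|+a$. So $\|b\|\le2a+2L^4\|\xi\|$, and we insert this into $\|v\|\le\frac12L^4\|b\|+L^4\|\xi\|$. The same implication holds with $A^\top$ in place of $A$.

**Forward pass.** Let a tilde mark quantities at $(w,\tilde x)$, and put $V^\ell=\tilde W^\ell-W^\ell$. Then $\sum_\ell\|V^\ell\|_F^2=\|w\|^2/n\le\omega^2$.

Let $S$ be the set of coordinates where $\tilde D$ and $D$ differ. For $i\in S$, zero lies between $z_i$ and $\tilde z_i$, so
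$$\max\{|z_i|,|\tilde z_i|\}\le|\tilde z_i-z_i|.\tag{D.3}$$
Suppose for the moment that $\|\tilde z-z\|\le L^{-40}$. Then $\|\tilde\alpha^\ell-\alpha^\ell\|\le L^{-40}$ and $\|\tilde\alpha^\ell\|\le2$ for all $\ell\ge0$. By (D.1) and (D.3),
$$|S|\le3nL^{-26}+nL^{54}\|\tilde z-z\|^2\le4nL^{-26}\le s.\tag{D.4}$$

Put $b=(\tilde D-D)\tilde z$. This vector is supported on $S$, and $\|b\|\le\|P_S(\tilde z-z)\|$ by (D.3). Subtracting the two forward passes gives
$$\tilde z^1-z^1=\xi^1,\qquad \tilde z^{\ell+1}-z^{\ell+1}=W^{\ell+1}\big(D^\ell(\tilde z^\ell-z^\ell)+b^\ell\big)+\xi^{\ell+1},$$
where $\xi^1=W^1(\tilde x-x)+V^1\tilde x$ and $\xi^{\ell+1}=V^{\ell+1}\tilde\alpha^\ell$. In particular, $\|\xi\|\le3\omega$. Unrolled, this recursion reads
$$\tilde z-z=Ab+(I+AD)\xi.$$
By (D.2) with $a=0$, we get $\|\tilde z-z\|\le6L^8\omega<L^{-40}$.

Thus $\|\tilde z-z\|$ never equals $L^{-40}$. It is continuous on the convex set of admissible pairs $(w,\tilde x)$, and it vanishes at $(0,x)$. Hence it stays below $L^{-40}$, and the bounds just derived hold for every admissible pair.

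**Backward pass.** By (D.1) and (D.4), $\|p\|\le L^6$ and $\|P_Sp\|\le2L^{-8}$. Now put $b=(\tilde D-D)\tilde p$. This vector is supported on $S$, and
$$\|b\|\le\|P_S(\tilde p-p)\|+2L^{-8}.$$
Subtracting the two backward passes gives
$$\tilde p^L-p^L=\xi^L,\qquad \tilde p^\ell-p^\ell=(W^{\ell+1})^\top\big(D^{\ell+1}(\tilde p^{\ell+1}-p^{\ell+1})+b^{\ell+1}\big)+\xi^\ell,$$
where now $\xi^L=(V^{L+1})^\top/\sqrt n$ and $\xi^\ell=(V^{\ell+1})^\top\tilde D^{\ell+1}\tilde p^{\ell+1}$. In particular, $\|\xi\|\le\omega(1+\|\tilde p\|)$. Unrolled, this reads $\tilde p-p=A^\top b+(I+A^\top D)\xi$. By (D.2),
$$\|\tilde p-p\|\le2L^{-4}+2L^8\omega\big(1+L^6+\|\tilde p-p\|\big).$$
Therefore $\|\tilde p-p\|\le3L^{-4}$, and $\|\tilde D\tilde p-Dp\|\le\|\tilde p-p\|+\|P_Sp\|\le4L^{-4}$.

**Conclusion.** By (2.2),
$$\|\Phi_w(\tilde x)-\Phi(x)\|\le2\|\tilde D\tilde p-Dp\|+(1+\|p\|)\max_\ell\|\tilde\alpha^\ell-\alpha^\ell\|\le9L^{-4}.\qquad∎$$

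## E Auxiliary Results

The subexponential norm of a random variable $X$ is the infimum of those $M>0$ with $\mathbb E\exp(|X|/M)\le2$. If this norm is at most $M$, then $\mathbb P\{|X|>tM\}\le2e^{-t}$. Facts (E1), (E3) and (E4) can be found in Vershynin (2018, Sections 2.8, 4.2, 4.4 and 7.3).

**(E1) Bernstein's inequality.** Let $X_1,\dots,X_n$ be independent, with subexponential norms at most $M$. For $0<t\le1$,
$$\mathbb P\Big\{\Big|\frac1n\sum_i(X_i-\mathbb EX_i)\Big|>tM\Big\}\le2e^{-cnt^2}.$$

**(E2) Gaussian quadratic forms.** If $g$ is a standard Gaussian vector, then $g^\top Bg$ has subexponential norm at most $C\|B\|_*$. This follows from the singular value decomposition and the triangle inequality, since a product of two standard normal variables has subexponential norm at most $C$.

**(E3) Nets.** The unit sphere of $\mathbb R^s$ has a $1/4$-net with at most $9^s$ points. If $b$ and $v$ range over two such nets, every $s\times s$ matrix $B$ satisfies $\|B\|\le2\max|b^\top Bv|$.

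**(E4) Gaussian matrices.** An $m\times m'$ matrix with independent standard normal entries has norm at most $\sqrt m+\sqrt{m'}+t$ with probability at least $1-2e^{-ct^2}$.

**(E5) Means of bounded vectors.** Let $X_1,\dots,X_N$ be i.i.d. in a Euclidean space, with $\|X_i\|\le M$. With probability at least $1-e^{-t}$,
$$\Big\|\frac1N\sum_iX_i-\mathbb EX_1\Big\|\le\frac{M(1+\sqrt{2t})}{\sqrt N}.$$
Indeed, the left side has mean at most $M/\sqrt N$ by a second-moment computation, and changing one sample changes it by at most $2M/N$. The bound is then the bounded differences inequality (McDiarmid, 1989).
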